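\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\def\rb{\bar{r}}
\def\E{\mathbb{E}}
\def\Sl{\mathcal{S}_l}

\begin{document}
\title{Nearly extensive memory lifetime derived from a single clamped neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A feedforward network of $N$ noisy, saturating neurons can buffer $I$
  bits per time step for a duration of order $(N/I)/\log(N/I)$. Toyoizumi
  obtained this law by following the distribution of activity from layer to
  layer in a Gaussian approximation. Here I prove it for the exact dynamics
  in a few lines. A stimulus can be lost only in a layer that would also
  fail with its input clamped at a fixed threshold. Clamped neurons do not
  interact, and the sign of one derivative, computed for one neuron, gives
  the result. The proof uses no transition probabilities, limit theorem, or
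  quoted concentration inequality. A second short argument shows that the
  order is optimal for this architecture.
\end{abstract}

\section{Introduction}

A neural circuit that processes a stream of stimuli has to protect old
stimuli from new ones and from its own noise. The time for which it can do
so, the memory lifetime, depends on the number of neurons, $N$. Linear
networks can reach a lifetime of order $N$ \citep{White2004,Ganguli2008},
whereas saturating neurons confined to their linear range reach only order
$\sqrt{N}$ \citep{Ganguli2008}. \citet{Toyoizumi2012} found that a
feedforward chain with gain above one uses saturation to correct errors, and
thereby reaches order $N/\log N$.

That derivation treats the average activities of the layers as a Markov
chain. It replaces the transition probability by a Gaussian, minimizes a
signal-to-noise ratio over the states above a threshold, integrates over
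trajectories, expands an error function, and solves asymptotically for the
layer size. The first step is an approximation, because the relevant
fluctuations lie outside the range of the central limit theorem. The closest
rigorous work that I know is by \citet{Makur2018,Makur2020}. Following the
tradition of \citet{vonNeumann1956}, they showed that logarithmically wide
layers of noisy Boolean gates can transmit a bit. They too analyze the
Markov chain of layer averages, combining the fixed points of its
conditional mean with a concentration inequality.

In this paper, I remove the interaction between layers before computing any
probability. The result proved is Toyoizumi's: for every odd, increasing,
bounded nonlinearity with gain above one, $N$ neurons can retain $I$ bits
about each stimulus for a time proportional to $(N/I)/\log(N/I)$. I keep his
threshold and his use of parallel chains. The two other ingredients are
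classical: comparing monotone systems driven by the same noise
\citep[see][]{Liggett1985}, and bounding an indicator by an exponential, an
idea of Bernstein and \citet{Chernoff1952}. The simplification comes from
making the comparison first, which leaves only one random variable to study.

\section{Result}

Section \ref{sec:main} contains the entire proof of the achievable lifetime.
Section \ref{sec:upper} proves that its order cannot be improved, and
Sec.~\ref{sec:gauss} accounts for the prefactor in the original derivation.
Logarithms are natural, and information is measured in bits.

\subsection{Deriving the memory lifetime from clamped neurons}
\label{sec:main}

Consider a chain of $L$ layers, $\mathcal{S}_1,\dots,\mathcal{S}_L$, of $n$
neurons each. In every time step, a neuron responds to the average activity
of the preceding layer plus noise. A stimulus presented at time $t$ affects
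layer $l$ only at time $t+l$. Different stimuli therefore never meet, and we
may follow one stimulus, $r_0$, for the $L$ steps that it spends in the
chain. The average activities that it evokes are
\begin{equation}
  \label{eq:model}
  \rb_l=\frac1n\sum_{i\in\Sl}\phi(\rb_{l-1}+\sigma\xi_i),\qquad \rb_0=r_0,
\end{equation}
where $\sigma>0$ and the $\xi_i$ are independent standard Gaussian
variables. We assume that $\phi$ is odd and nondecreasing, with
$|\phi|\le1$. This covers the class of \citet{Toyoizumi2012} as well as the
sign function.

The mean response, $\mu(r)=\E\,\phi(r+\sigma\xi)$, is odd, and it is smooth
because it is a Gaussian convolution. Suppose that the gain, $\mu'(0)$,
exceeds one. Then
\begin{equation}
  \label{eq:rc}
  \mu(r_c)>r_c
\end{equation}
for all sufficiently small $r_c>0$. Fix any threshold $r_c>0$ that satisfies
Eq.~\ref{eq:rc}. We will show that {\it there is a constant $\kappa>0$,
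depending only on $\phi$, $\sigma$, and $r_c$, such that for all $n$, $L$,
and $r_0\ge r_c$,}
\begin{equation}
  \label{eq:claim}
  P_c\equiv P(\rb_l\ge r_c\mbox{ for all }l\le L)\ \ge\ 1-Le^{-\kappa n}.
\end{equation}
Reversing the signs of the stimulus and the noise gives the same guarantee
that $r_0\le-r_c$ keeps every $\rb_l\le -r_c$. Since $r_c$ can be
arbitrarily small, stimuli of any fixed nonzero amplitude are covered.

To prove Eq.~\ref{eq:claim}, imagine that the input of neuron $i$ is clamped
at $r_c$ while its noise is left unchanged. Its response would fall short of
the threshold by
\[
  d_i=r_c-\phi(r_c+\sigma\xi_i).
\]
These deficits are bounded, independent, and identically distributed. The
function $g(\lambda)=\E\,e^{\lambda d_i}$ has $g(0)=1$ and
$g'(0)=r_c-\mu(r_c)<0$, so we can fix $\lambda>0$ with
$g(\lambda)\equiv e^{-\kappa}<1$. Now suppose that the actual chain drops
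below the threshold, and let $l$ be the first layer where it does. Since
$\rb_{l-1}\ge r_c$ and $\phi$ is nondecreasing,
\begin{equation}
  \label{eq:first}
  \sum_{i\in\Sl}d_i\ \ge\ n(r_c-\rb_l)\ >\ 0.
\end{equation}
Thus, whenever the chain fails, one of the positive products
$\prod_{i\in\Sl}e^{\lambda d_i}$ exceeds one. Hence
\begin{equation}
  \label{eq:sum}
  1-P_c\ \le\ \E\sum_{l=1}^{L}\prod_{i\in\Sl}e^{\lambda d_i}
  \ =\ Le^{-\kappa n},
\end{equation}
which proves Eq.~\ref{eq:claim}.

Given $N$ neurons, we now choose
\begin{equation}
  \label{eq:L}
  n=\left\lceil\frac{\log N}{\kappa}\right\rceil,\qquad
  L=\left\lfloor\frac Nn\right\rfloor=(\kappa+o(1))\frac{N}{\log N}.
\end{equation}
The failure probability is at most $L/N\le1/n$, which tends to zero. The
lifetime in Eq.~\ref{eq:L} therefore meets every prescribed reliability
below one when $N$ is large.

To retain $I\ge1$ bits, take $k=\lceil2I\rceil$ separate chains, each built
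by Eq.~\ref{eq:L} with $N/k$ in place of $N$. Feed chain $j$ the stimulus
$s_jr_0$, where $r_0\ge r_c$ and the $s_j$ are independent fair signs. Let
$\hat s_j$ be the sign of its final average activity, with zero read as
positive. Given $\hat s_j$, specifying $s_j$ amounts to specifying whether
an error occurred. For $n\ge2$, the conditional entropy of $s_j$ is thus at
most the binary entropy $H_2(1/n)$. Once $N/I$ is large enough that
$n\ge10$, we have $H_2(1/n)<1/2$, and the independent chains together
deliver at least
\begin{equation}
  \label{eq:info}
  k\,[1-H_2(1/n)]\ >\ k/2\ \ge\ I
\end{equation}
bits. Because $2I\le k\le3I$, they do so after a delay of
\begin{equation}
  \label{eq:LI}
  L\ \ge\ \left(\frac{\kappa}{3}-o(1)\right)\frac{N/I}{\log(N/I)}
  \qquad\mbox{as }N/I\to\infty,
\end{equation}
whether or not $I$ grows with $N$. This completes the proof of the main
result.

\subsection{The logarithmic factor cannot be removed.}
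\label{sec:upper}

\citet{Toyoizumi2012} argued informally that the scaling is tight. This can
be proved by Doeblin's device of extracting a common component from the
transition probabilities, which \citet{Maass1999} applied to noisy neural
networks. The Boolean counterpart of the bound below is Proposition~1 of
\citet{Makur2018}.

Consider any number of separate chains of length $L\ge2$, with at most $N$
neurons in total and independent binary stimuli $\pm r_0$. We allow the
layer sizes to vary, with each neuron still receiving the average of the
preceding layer. We will show that {\it if the final layers hold at least
$I$ bits about the stimuli, then}
\begin{equation}
  \label{eq:upper}
  I\,L\log L\ \le\ (1+a)N,
\end{equation}
where $a=-\log P(|\sigma\xi|>B)$ and $B=\max(1,|r_0|)$.

Let $\gamma$ be the density of $\sigma\xi$. Every neuron receives an input
$r$ with $|r|\le B$, so the density of $r+\sigma\xi$ satisfies
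$\gamma(x-r)\ge\gamma(|x|+B)$. The right side does not depend on $r$ and has
integral $e^{-a}$. We may therefore generate the dynamics by first marking
each neuron independently with probability $e^{-a}$. A marked neuron draws
the argument of $\phi$ from the density $e^a\gamma(|x|+B)$, ignoring its
input. An unmarked neuron draws it from the normalized remainder.

Take one chain, with layer sizes $n_1,\dots,n_L$ of mean $n\ge1$. By the
convexity of the exponential, the probability that none of its layers is
entirely marked is
\[
  q=\prod_{l=1}^L(1-e^{-an_l})
  \le\exp\Big(-\sum_{l=1}^Le^{-an_l}\Big)\le\exp(-e^{u}),
  \qquad u\equiv\log L-an.
\]
Revealing the marks to the decoder can only increase its information, and
the marks are independent of the stimulus. Given the marks, the final layer
holds no information if some layer is entirely marked, and at most one bit
otherwise. The chain thus delivers at most $q$ bits. Since
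$u\le\exp(e^u)$, we have $qu\le1$, and so
\[
  q\log L=qu+qan\le(1+a)n.
\]
Multiplying by $L$ and adding over the independent chains proves
Eq.~\ref{eq:upper}.

Finally, $L\log L\le X$ implies $L\le2X/\log X$, because either
$\log L>\frac12\log X$ or $L\le\sqrt X\le2X/\log X$. With $X=(1+a)N/I$, this
matches Eq.~\ref{eq:LI} up to a constant factor.

\subsection{The same proof gives the prefactor of the Gaussian approximation.}
\label{sec:gauss}

The original derivation also provides an explicit prefactor, $z_c^2/2$, for
the lifetime $N/\log N$. Here
\[
  z_c=\inf_{r\ge r_c}\frac{\mu(r)-r_c}{\sqrt{v(r)}}\ \ge\ \mu(r_c)-r_c>0,
\]
and $v(r)\in(0,1]$ is the variance of $\phi(r+\sigma\xi)$. The prefactor is
derived for the Gaussian approximation of Eq.~\ref{eq:model}, which we can
write as
\[
  \rb_l=\mu(\rb_{l-1})+\frac{\sqrt{v(\rb_{l-1})}}{n}\sum_{i\in\Sl}\xi_i .
\]
In this dynamics, a first drop below $r_c$ at layer $l$ requires
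$\sum_{i\in\Sl}(-z_c-\xi_i)>0$. Equation \ref{eq:sum} therefore applies with
$d_i=-z_c-\xi_i$. The choice $\lambda=z_c$ gives
$\E\,e^{\lambda d_i}=e^{-z_c^2/2}$, so Eq.~\ref{eq:L} holds with
$\kappa=z_c^2/2$. This is exactly Toyoizumi's formula.

For the exact dynamics, this prefactor is not attainable in general, so it
had to be replaced in Sec.~\ref{sec:main}. Take $\phi(x)=\tanh(20x)$,
$\sigma=0.1$, $r_c=1/2$, and stimuli $\pm1$. The gain is
$10\,\E[\xi\tanh2\xi]\ge10\tanh(2)P(|\xi|>1)>3$. From
$1-\tanh y\le2e^{-2y}$, we obtain for all $r\ge1/2$
\[
  1-\mu(r)\le2\,\E\,e^{-20-4\xi}=2e^{-12},\qquad
  v(r)\le1-\mu(r)^2\le4e^{-12}.
\]
Hence $z_c^2/2\ge0.49^2e^{12}/8>4000$. On the other hand,
$e^{-a}\ge P(10<|\xi|<11)\ge\sqrt{2/\pi}\,e^{-121/2}$, so $a<61$. A chain
that is decoded with 90\% accuracy holds more than half a bit, and
Eq.~\ref{eq:upper} then gives $L\log L\le124N$. Its lifetime is at most
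$248N/\log N$, far below the Gaussian prediction.

\section{Discussion}

I have shown that the $(N/I)/\log(N/I)$ memory lifetime follows from one
deterministic comparison, Eq.~\ref{eq:first}, and one expectation,
Eq.~\ref{eq:sum}. The argument covers every gain above one and every
admissible threshold, and its error bound holds at every network size.

One could also make the original derivation rigorous along the lines of
\citet{Makur2020}. One would condition on the preceding layer, bound the
conditional mean, apply the inequality of \citet{Hoeffding1963}, and chain
the conditional estimates together. That route needs a tail bound that is
uniform over a family of response distributions, one for each state of the
preceding layer. Clamping replaces this family by a single distribution.
The conditioning then disappears, and the only analytic fact required is
that a function with a negative derivative at zero initially decreases.

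In fact, the Markov property on which both earlier analyses rest is not
needed. Equation \ref{eq:sum} uses independence only within a layer, so
Eqs.~\ref{eq:claim} and \ref{eq:L} remain true under arbitrary dependence
between the noise in different layers. The Gaussian distribution can
likewise be replaced by any symmetric one for which Eq.~\ref{eq:rc} holds.

The best prefactor for the exact dynamics is not determined here, and the
upper bound concerns only separate feedforward chains with uniform weights
and binary stimuli. Within that architecture, the two bounds together show
that holding $I$ bits for $L$ steps takes of order $IL\log L$ neurons.

\end{document}
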